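# Online Optimization with Structure Only on Average: Where Submodularity Parts from Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial online algorithms for submodular maximization ask every reward function to be submodular, whereas stochastic ones ask this only of the mean. We study the adversarial counterpart of the weaker hypothesis: the rewards are arbitrary smooth nonnegative functions, and only their running sums are monotone and DR-submodular. The corresponding relaxation of convexity still permits $O(\sqrt T)$ regret. For submodularity we show that it costs a logarithm in the approximation ratio. With a budget of $k\ge n^{\Omega(1)}$ out of $n$ items, the best ratio attainable with polynomially many queries is $\Theta(1/\log(2n/k))$, for both continuous functions and set functions. Our algorithm works with stochastic gradients and extends to every polymatroid at the cost of a doubly logarithmic factor. The hardness persists, up to doubly logarithmic factors, when every reward is monotone.

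## 1 Introduction

Online optimization replaces one large problem by a stream of small ones. The structure that makes the large problem tractable need not be present in each piece. A sum of non-convex losses can be convex, and a population can show diminishing returns even though individual customers regard some items as complements.

Chen, Harshaw, Hassani and Karbasi (2018) develop online convex minimization and online DR-submodular maximization in parallel. Their adversarial theorem requires each $f_t$ to be convex or DR-submodular. Their stochastic theorem requires this only of the expected function. It is natural to ask whether an adversary, too, can be handled under a hypothesis on the average.

> *What can an efficient player guarantee if the sequence $f_1,\dots,f_T$ is adversarial, and only the running sums $F_t=f_1+\dots+f_t$ are convex, or monotone and DR-submodular?*

Under this hypothesis the offline problem is as easy as before. At any time one can minimize $F_t$ in the convex case, or maximize it within $1-1/e$ in the submodular case. In the convex case a standard argument turns this into a regret bound. In the submodular case the known analyses break down, because they apply a submodular inequality to each $f_t$. For choosing $k$ of $n$ items, the only guarantees we know from earlier methods are the ratio $\Omega(k/n)$ of uniform play and the ratio $1/k$ of learning the best single item. The better of these can be as small as $n^{-1/2}$.

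**Our contributions.** Let $\kappa=n/k$. For a general constraint set, let $\kappa$ be such that $\mathbf 1/\kappa$ is feasible. We obtain the following.

- **Price-Tracking**, an algorithm with ratio $\Omega(1/\log\kappa)$ under a budget constraint and $\Omega(1/(\log\kappa\log\log\kappa))$ over any polymatroid. It rests on a reduction to a linear investment game in which partial derivatives act as prices.
- **A matching hardness result.** Beating $O(1/\log\kappa)$ takes superpolynomially many queries. For monotone rewards the bound is $O((\log\log\kappa)^3/\log\kappa)$. If rewards may be negative it falls to $\kappa^{-\Omega(1)}$, so nonnegativity is essential.
- **A lifting to set functions** under a cardinality constraint, with the same ratios.

## 2 Related Work

Online submodular maximization was introduced by Streeter & Golovin (2008) and extended to matroids by Golovin et al. (2014). Chen et al. (2018) obtained $O(\sqrt T)$ $(1-1/e)$-regret from stochastic gradients without projections. Later work sharpened the regret (Harvey et al., 2020), reduced the number of queries (Zhang et al., 2022), and enlarged the function class (Pedramfar & Aggarwal, 2026). These adversarial results all impose their structural condition in every round.

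Conditions on the average have been studied for random inputs. Garber et al. (2020) allow non-convex losses with a strongly convex sum, presented in random order. The closest work to ours is by Sadeghi et al. (2021). They obtain $O(\sqrt T)$ $(1-1/e)$-regret for i.i.d. rewards with a DR-submodular mean, and they treat randomly ordered submodular rewards with a strongly DR-submodular average. They also point out that the stochastic analysis of Chen et al. gives the ratio $1/e$ rather than $1-1/e$; we do not use that analysis. With an exact offline optimization oracle, sublinear regret is possible for arbitrary Lipschitz rewards (Suggala & Netrapalli, 2020). The barrier we find is therefore one of query complexity.

Several of our tools have precedents. Investing exponentially more in an asset as it improves goes back to Awerbuch et al. (1996). Discarding cheap holdings to make room in a matroid is familiar from the buyback problem (Babaioff et al., 2009). Hiding a random subset from a value oracle is the symmetry gap method (Feige et al., 2011; Vondrák, 2013). Dughmi & Vondrák (2011) amplified such gaps along nested subsets to prove polynomial hardness for truthful mechanisms, and our result for signed rewards is an online analogue of theirs. To our knowledge, the reduction to investment and the two logarithmic hard instances are new.

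## 3 Preliminaries

For $x\in\mathbb R^n_+$ write $x(A)=\sum_{i\in A}x_i$ and $|x|=x([n])$. Vector inequalities and the maximum $x\vee y$ are coordinatewise. A differentiable function $F$ on $[0,1]^n$ is *monotone* if $\nabla F\ge0$, and *DR-submodular* if $\nabla F(x)\ge\nabla F(y)$ whenever $x\le y$.

A *polymatroid* is a set $\mathcal K=\{x\ge0: x(A)\le \mathrm{rk}(A)\ \text{for all }A\}$, where $\mathrm{rk}$ is a monotone submodular set function with $\mathrm{rk}(\emptyset)=0$. We write $h(p)=\max_{x\in\mathcal K}\langle p,x\rangle$, so that $\mathrm{rk}(A)=h(\mathbf 1_A)$. Examples are matroid polytopes and, in particular, the *budget polytope* $\mathcal K_{n,k}=\{x\in[0,1]^n:|x|\le k\}$ for an integer $1\le k\le n$.

The sequence $f_1,\dots,f_T$ is fixed in advance. In round $t$ the player chooses $x_t\in\mathcal K$ and observes $f_t(x_t)$. From then on it may query a gradient oracle for $f_t$. With $\mathrm{OPT}=\max_{\mathcal K}F_T$, its $\alpha$-regret is
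$$\alpha\,\mathrm{OPT}-\mathbb E\sum_{t=1}^Tf_t(x_t).$$
We call a ratio $\alpha$ *attainable* if polynomially many queries suffice for $\alpha$-regret $\mathrm{poly}(n)\,T^{1-\Omega(1)}$.

**Assumption 1.** The set $\mathcal K\subseteq[0,1]^n$ is a polymatroid containing $\mathbf 1/\kappa$. We put $k=\mathrm{rk}([n])$.

**Assumption 2.** Each $f_t:[0,1]^n\to[0,1]$ has an $L$-Lipschitz gradient with $\|\nabla f_t\|_\infty\le G$. Oracle calls are independent and unbiased, with variance at most $\sigma^2$.

**Assumption 3.** There is $\Delta\ge0$ such that, for all $t$ and all $x\le y$,
$$\nabla F_t(x)\ge-\Delta\mathbf 1,\qquad \nabla F_t(x)\ge\nabla F_t(y)-\Delta\mathbf 1 .$$

One can take $\kappa=n/k$ for the budget polytope and $\kappa\le n$ for a loopless matroid.

The question of the introduction is the case $\Delta=0$. The slack, which our algorithm need not know, also accommodates random inputs. If the $f_t$ satisfy Assumption 2 and are i.i.d. with a monotone DR-submodular mean, Hoeffding's inequality on a grid gives $\Delta=\tilde O(\sqrt{nT})$ with high probability.

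## 4 Main Results

### 4.1 Convexity on Average

We first record the convex case for comparison. Its proof is the usual analysis of Follow the Regularized Leader, which turns out to need convexity only of the running sums.

**Theorem 1** (Proof in Appendix B). *Let $\mathcal K$ be any compact convex set of diameter $D$. Suppose the losses $f_t$ are $L$-smooth and $G_2$-Lipschitz, the oracle is as in Assumption 2, and every $F_t$ is convex. Then polynomially many stochastic gradients and linear optimizations suffice for*
$$\mathbb E\sum_tf_t(x_t)-\min_{\mathcal K}F_T\le 3G_2D\sqrt T .$$

### 4.2 Submodularity on Average

Set
$$q=\lceil2\log_2(16\kappa)\rceil,\qquad B=\lceil\log_2(4q+1)\rceil,\qquad \theta=\frac1{8q\kappa},\qquad \Lambda=G+\Delta+4,$$
and let $\eta$ be the largest power of two with $2q(1+TL)\eta\le1$.

**The investment game.** There are $n$ assets with prices $p$, and an *investor* with a portfolio $\bar x\in\mathcal K$. Both vectors start at $0$. A *move* raises one price $p_i$ by $\eta$. The investor may then increase $\bar x_i$ by at most $2q\eta$, paying the new price per unit. It may also decrease any coordinates, without refund. Its *profit* $\Pi$ is the final value of $\langle p,\bar x\rangle$ minus all payments.

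Algorithm 1 lets $p_i$ track the largest value of $\partial_iF_t$ seen so far, and it plays the investor's portfolio.

> **Algorithm 1: Price-Tracking**
>
> **Input:** an investor, horizon $T$. Initialize $x=\bar x=p=0$.
>
> For $t=1,\dots,T$, play $x_t=x$ and then repeat:
>
> 1. By averaging oracle calls to $f_1,\dots,f_t$, compute $g$ with $\|g-\nabla F_t(x)\|_\infty\le1$.
> 2. If $g_i\ge p_i+2$ for some $i$, raise $p_i$ by $\eta$, let the investor update $\bar x$, and set $x\gets x\vee\bar x$.
> 3. Otherwise, if $x\ne\bar x$, move $x$ toward $\bar x$ by the distance $\min\{\eta,\|x-\bar x\|_2\}$.
> 4. Otherwise, end the round.

The player's total reward is, up to small errors, at least the investor's profit (Appendix A). The reason is that a large partial derivative certifies value for the whole holding of that asset, by submodularity of $F_t$. Nonnegative rewards never invalidate this certificate. Any certified value that was not paid for must have arrived as reward.

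**Bands.** Our investors are assembled from *bands*, one for each $\lambda\in\{1,2,4,\dots\}$. Band $\lambda$ keeps a vector $m^\lambda\in\mathcal K$, initially $0$. When $p_i$ is raised from a value in $[\lambda,2\lambda)$, the band adds to $m_i^\lambda$ a *lot* of size
$$\frac{q\eta}{\lambda}\,(m_i^\lambda+\theta).$$
The lot is cut short if necessary, to the largest size that keeps $m^\lambda$ in $\mathcal K$.

For the budget polytope, one band is a good enough investor if its scale is right. We run a copy of Algorithm 1 with $\bar x=m^\lambda$ for each $\lambda\le T$, and choose among the copies by exponential weights.

For a general polymatroid we use all bands in a single run. Divide them into $B$ classes according to $\log_2\lambda\bmod B$. Within each class, scan the lots from higher bands to lower ones, and from older to newer within a band. Keep as much of each lot as fits in $\mathcal K$ together with what that class has already kept. The portfolio $\bar x$ is the average of the $B$ resulting vectors. The amount that fits can be found by submodular minimization.

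**Theorem 2** (Proof in Appendices C and D). *Under Assumptions 1–3, the algorithms above make a number of oracle calls polynomial in $n,T,G,L,\sigma$ and $\log\kappa$, and satisfy the following.*

*(a) For the budget polytope, the $\frac1{32q}$-regret is $O(\Lambda k+\log\log(T+2))$.*

*(b) For every polymatroid, the $\frac1{16qB}$-regret is $O(1+\Lambda k\log(2+GT))$.*

### 4.3 Hardness

**Theorem 3** (Proof in Appendices E–H). *There are absolute constants $C,c>0$ with the following property. Let $\kappa\ge C$ and $k\ge\kappa^C$ be integers, let $n=\kappa k$, and let $k\le T\le e^{\sqrt k}$. Consider a randomized player on $\mathcal K_{n,k}$ that makes at most $e^{\sqrt k}$ queries in total, each for the exact value and gradient of a revealed function at a point of $[0,1]^n$.*

*In each case below there is a sequence with $G=L=1$, whose running sums are nonnegative, monotone and DR-submodular, on which the player's $\alpha$-regret is at least $T/k$.*

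*(a) The rewards lie in $[0,1]$, and $\alpha=C/\log\kappa$.*

*(b) The rewards lie in $[0,1]$ and are monotone, and $\alpha=C(\log\log\kappa)^3/\log\kappa$.*

*(c) The rewards lie in $[-1,1]$, and $\alpha=C\kappa^{-c}$.*

Taking $T$ to be a large polynomial in $n$ shows that these ratios are not attainable. Instances can be padded with irrelevant coordinates. Hence Theorems 2(a) and 3(a) identify the best attainable ratio as $\Theta(1/\log(2n/k))$ whenever $k\ge n^{\Omega(1)}$.

### 4.4 Lifting to Set Functions

Chen et al. pass to set functions through lossless rounding, whose guarantee applies only to submodular functions. Our rewards need not be submodular, so we use an extension that equals the expected reward exactly, in the spirit of Wan et al. (2023).

For $x\in\mathcal K_{n,k}$, let $S_j$ be the set of items obtained in $j$ independent draws. Each draw yields item $i$ with probability $x_i/k$, and nothing with the remaining probability. Define $\hat f(x)=\mathbb E f(S_k)$.

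**Corollary 4.** *Let $f_t:2^{[n]}\to[0,1]$ have monotone submodular running sums. With polynomially many value queries, a player choosing sets of size at most $k$ can achieve $\frac1{32q}$-regret $O(k+\log\log(T+2))$. Theorem 3 also holds for set functions with value queries.*

*Proof.* Differentiation gives
$$\partial_i\hat f(x)=\mathbb E[f(S_{k-1}\cup\{i\})-f(S_{k-1})].$$
Thus one sampled set gives an unbiased gradient, and we can take $G=1$, $L=2n$ and $\sigma^2=n$.

For $k\ge2$, the entry $\partial_{il}\hat f$ is $(k-1)/k$ times the expected second difference of $f$ in $i,l$ at $S_{k-2}$. For $k=1$ it is zero. For $F_t$ it is therefore nonpositive, by submodularity when $i\ne l$ and by monotonicity when $i=l$. So $\hat F_t$ is monotone and DR-submodular on $\mathcal K_{n,k}$.

Run the algorithm of Theorem 2(a) on the $\hat f_t$ and play $S_k$. Its analysis leaves $\mathcal K_{n,k}$ only to derive inequality (4) below. For a set $O$ with $|O|\le k$, that inequality follows instead from
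$$F_T(O)\le\mathbb EF_T(S_{k-1}\cup O)\le\hat F_T(x)+\langle\nabla\hat F_T(x),\mathbf 1_O\rangle .$$

For hardness, restrict the instances of Theorem 3 to $\{0,1\}^n$. The comparators used in its proof are integral. ∎

We leave open the doubly logarithmic gaps, general down-closed convex sets, and integral play under general matroids. Our algorithms also query past rewards again, and we do not know whether this is necessary.

## A Price-Tracking Theorem

Both parts of Theorem 2 rest on the following reduction, which does not use the polymatroid structure.

**Theorem 5.** *Suppose Assumptions 2 and 3 hold and every estimate in line 1 is accurate. Let $M$ be the total amount bought by the investor, let $p$ be the final prices, and put*
$$R=\sum_tf_t(x_t),\qquad R'=R+3\Lambda(M+k).$$
*Then Algorithm 1 performs at most $T+(2q+2)nGT/\eta$ iterations, and*
$$\Pi\le R',\qquad \mathrm{OPT}\le R'+2h(p)-\Pi .$$

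*Proof.* Throughout, $\bar x\le x\le\mathbf 1$. Each round ends with $x=\bar x$, so every play is feasible. Line 2 changes only $x_i$, and by no more than the investor buys.

**Number of iterations.** A price is raised only when $p_i+1\le\partial_iF_t(x)\le GT$. So prices stay at most $GT$, and there are at most $nGT/\eta$ moves. Each move adds at most $2q\eta$ to $|x|$. A full step in line 3 removes at least $\eta$ from $|x|$, and there is at most one partial step per move. This gives the stated count.

**Prices bound the gradient from above.** Initially, and whenever the test in line 2 fails, we have $\nabla F_t(x)\le p+3\cdot\mathbf 1$. The next event is either a new round, which adds at most $G$ to each partial derivative, or a step of line 3, which adds at most $TL\eta\le1$. After that, $x$ and $p$ only increase until the test fails again. By Assumption 3,
$$\nabla F_t\le p+\Lambda\mathbf 1\quad\text{on every segment traversed in line 2.}\tag{1}$$

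**Prices bound the value from below.** We claim that at all times
$$F_t(y)\ge\langle p,y\rangle-\Delta|y|\qquad\text{for all }0\le y\le x.\tag{2}$$
This holds initially, with $F_0=0$. A new round preserves it because $f_t\ge0$. Line 3 preserves it because $x$ decreases.

Suppose line 2 acts on coordinate $i$ and changes $(p,x)$ to $(p',x')$. By smoothness and the choice of $\eta$,
$$\partial_iF_t(x')\ge p_i+1-2q\eta TL\ge p_i'.$$
Let $0\le y\le x'$, and let $y^0$ be $y$ with coordinate $i$ set to zero. Then $y^0\le x$. By Assumption 3, $\partial_iF_t\ge p'_i-\Delta$ on the segment from $y^0$ to $y$. Hence
$$F_t(y)\ge\langle p,y^0\rangle-\Delta|y^0|+(p_i'-\Delta)y_i=\langle p',y\rangle-\Delta|y| .$$
This proves (2).

**Accounting.** Let $P$ be the investor's total payment, and follow the quantity $F_t(x)$ through the run. New rounds add $R$ in total. By (1), line 2 adds at most $P+\Lambda M$. Line 3 removes a total amount of at most $M$ from $x$, so it adds at most $\Delta M$. At the end, $x=\bar x$ and
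$$F_T(x)\le R+P+2\Lambda M.\tag{3}$$
Combine this with (2) at $y=x$ and with $|x|\le M$. We obtain $\Pi=\langle p,x\rangle-P\le R'$.

Finally, let $o\in\mathcal K$. The last test failed, so $\nabla F_T\le p+(3+\Delta)\mathbf 1$ at all points above $x$. Therefore
$$F_T(o)\le F_T(x\vee o)+\Delta|x|\le F_T(x)+h(p)+\Lambda k+\Delta M.\tag{4}$$
By (3), $\mathrm{OPT}\le R'+P+h(p)$. It remains to note that $P=\langle p,x\rangle-\Pi\le h(p)-\Pi$. ∎

By Chebyshev's inequality and a union bound, polynomially many samples make all estimates accurate with probability at least $1-1/T$. If the iteration bound is ever exceeded, the algorithm plays $0$ from then on. Rewards are nonnegative and $\mathrm{OPT}\le T$, so failure adds at most $1$ to the regret. We assume accurate estimates in Appendices C and D.

## B Proof of Theorem 1

Fix $y_1\in\mathcal K$ and put $\mu=G_2\sqrt T/D$. Let $y_t$ minimize
$$\Phi_t(y)=F_{t-1}(y)+\tfrac\mu2\|y-y_1\|^2$$
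over $\mathcal K$. Both $\Phi_t$ and $\Phi_{t+1}=\Phi_t+f_t$ are $\mu$-strongly convex. Adding their quadratic growth inequalities gives
$$\mu\|y_t-y_{t+1}\|^2\le f_t(y_t)-f_t(y_{t+1})\le G_2\|y_t-y_{t+1}\|.$$
Hence $f_t(y_t)-f_t(y_{t+1})\le G_2^2/\mu$.

We also have $f_t(y_{t+1})\le\min\Phi_{t+1}-\min\Phi_t$. Summing over $t$,
$$\sum_tf_t(y_t)\le\min_{\mathcal K}F_T+\frac{\mu D^2}2+\frac{TG_2^2}\mu=\min_{\mathcal K}F_T+\frac32G_2D\sqrt T .$$

Mini-batch Frank–Wolfe minimizes a smooth convex function to any expected accuracy with polynomially many stochastic gradients and linear optimizations (Hazan & Luo, 2016). Use it to find $x_t$ with $\mathbb E\Phi_t(x_t)-\Phi_t(y_t)\le\mu D^2/(2T)$. Strong convexity gives $\mathbb E\|x_t-y_t\|\le D/\sqrt T$. Playing $x_t$ in place of $y_t$ therefore adds at most $G_2D\sqrt T$. ∎

## C Proof of Theorem 2: Budget Case

We begin with a lemma that holds for every polymatroid. In terms of the final prices, let $E_\lambda=\{i:p_i\ge\lambda\}$, and define the *gain* of band $\lambda$ by
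$$\Gamma_\lambda=\sum_im^\lambda_i\min\{p_i,2\lambda\}-\sum_{\text{lots of band }\lambda}(\text{size})\cdot(\text{price when added}).$$
Call $i$ *blocked* in band $\lambda$ if $m_i^\lambda$ cannot be increased within $\mathcal K$. A blocked coordinate stays blocked.

**Lemma 6.** *Every $i\in E_{2\lambda}$ is blocked in band $\lambda$, and*
$$|m^\lambda|\ge\mathrm{rk}(E_{2\lambda}),\qquad \Gamma_\lambda\ge\max\Big\{0,\ \frac\lambda q\Big(|m^\lambda|-\frac{\mathrm{rk}(E_\lambda)}8\Big)\Big\}.$$

*Proof.* Suppose $i\in E_{2\lambda}$ and none of its lots was cut short. Since $q\eta/\lambda\le1$,
$$m_i^\lambda+\theta=\theta(1+q\eta/\lambda)^{\lambda/\eta}\ge\theta2^q\ge2 .$$
The last step uses $2^{q/2}\ge16\kappa$ and $2^{q/2}\ge q$. This contradicts $m_i^\lambda\le1$, so $i$ is blocked.

A blocked coordinate lies in a *tight* set, meaning a set $A$ with $m^\lambda(A)=\mathrm{rk}(A)$. Unions of tight sets are tight, by submodularity. Hence some tight set contains $E_{2\lambda}$, which gives the first inequality.

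The gain changes only when a price $p_i$ is raised from a value in $[\lambda,2\lambda)$. It then grows by $\eta m_i^\lambda\ge0$, evaluated before the new lot is added. If that lot has size $s$, then $\eta m_i^\lambda\ge\lambda s/q-\eta\theta$. There are at most $|E_\lambda|\lambda/\eta$ such moves. Summing over them gives
$$\Gamma_\lambda\ge\frac\lambda q|m^\lambda|-\lambda\theta|E_\lambda|.$$
Finally, $|E_\lambda|\le\kappa\,\mathrm{rk}(E_\lambda)$ because $\mathbf 1/\kappa\in\mathcal K$. ∎

Now let $\mathcal K=\mathcal K_{n,k}$. Lots have size at most $2q\eta$, so a single band is a valid investor, with $M\le k$. Its profit is
$$\Pi=\Gamma_\lambda+\sum_im_i^\lambda(p_i-2\lambda)_+ .$$
If $\mathrm{OPT}<8k$ there is nothing to prove. Otherwise consider the copy with $\mathrm{OPT}/(16k)<\lambda\le\mathrm{OPT}/(8k)$. There are two cases.

- If $|m^\lambda|=k$, then Theorem 5 and Lemma 6 give $R'\ge\Pi\ge 7\lambda k/(8q)\ge7\,\mathrm{OPT}/(128q)$.
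- If $|m^\lambda|<k$, then every blocked coordinate has $m_i^\lambda=1$. Hence $h(p)\le2\lambda k+\sum_i(p_i-2\lambda)_+\le2\lambda k+\Pi$. Theorem 5 gives $\mathrm{OPT}\le2R'+4\lambda k$, so $R'\ge\mathrm{OPT}/4$.

In both cases this copy earns at least $7\,\mathrm{OPT}/(128q)-6\Lambda k$.

It remains to choose among the $N\le1+\log_2T$ copies. The value of $f_t$ at any copy's point can be estimated within $1/T$ from the observed $f_t(x_t)$, by sampling gradients along the segment between the two points. Clip these estimates to $[0,1]$ and call the resulting vector $r_t$.

In round $t$, follow copy $\lambda$ with probability $\pi_{t,\lambda}\propto\exp(\sum_{s<t}r_{s,\lambda})$. Since $e^r\le1+(e-1)r$ on $[0,1]$, the logarithm of the total weight grows by at most $(e-1)\langle\pi_t,r_t\rangle$ in round $t$. Therefore
$$(e-1)\sum_t\langle\pi_t,r_t\rangle\ge\max_\lambda\sum_tr_{t,\lambda}-\ln N.$$
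The estimation errors total $O(1)$, and $7/(128(e-1))>1/32$. This proves part (a). ∎

## D Proof of Theorem 2: Polymatroid Case

For $m\ge0$, every maximal element of $\{y\in\mathcal K:y\le m\}$ has the same size
$$\rho(m)=\min_{A\subseteq[n]}\big[\mathrm{rk}(A)+m([n]\setminus A)\big]$$
(Edmonds, 1970). The function $\rho$ is monotone and concave. The bracket is jointly submodular in $(A,m)$, so its minimum over $A$ is submodular in $m$. Concavity and submodularity together imply that $\rho(m+se_i)-\rho(m)$ is nonincreasing in $m$ for every $s\ge0$.

**The investor is valid.** After any prefix of the scan of a class, the kept vector is maximal below the sum $m$ of the scanned lots. So if the next lot is $se_i$, the amount kept from it is $\rho(m+se_i)-\rho(m)$. Inserting a new lot therefore cannot increase the amount kept from any old lot. A move on $i$ can thus increase only $\bar x_i$, and by at most $1/B$ times the size of the new lot.

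**Little is discarded.** Let $m^+$ be the sum of the higher bands in the class of $\lambda$. The amount kept from band $\lambda$ is
$$\rho(m^++m^\lambda)-\rho(m^+)\ge\rho(m^\lambda)-|m^+|=|m^\lambda|-|m^+|.$$
So the amount $d_\lambda$ discarded from this band is at most $|m^+|$. Consecutive bands of a class differ in scale by a factor $2^B$, and hence
$$\sum_\lambda2\lambda d_\lambda\le\frac2{2^B-1}\sum_\lambda\lambda|m^\lambda|\le\frac1{2q}\sum_\lambda\lambda|m^\lambda| .$$

**The profit is large.** Value each kept unit of band $\lambda$ at only $\min\{p_i,2\lambda\}$, and charge for every lot in full. This gives $B\Pi\ge\sum_\lambda(\Gamma_\lambda-2\lambda d_\lambda)$.

Put $\Sigma=\sum_\lambda\lambda\,\mathrm{rk}(E_\lambda)$. Lemma 6 gives $\sum_\lambda\lambda|m^\lambda|\ge(\Sigma-k)/2$, and then
$$qB\,\Pi\ge\frac12\sum_\lambda\lambda|m^\lambda|-\frac\Sigma8\ge\frac{\Sigma-2k}8 .$$
Since $p\le\mathbf 1+\sum_\lambda\lambda\mathbf 1_{E_\lambda}$, we have $h(p)\le k+\Sigma\le8qB\,\Pi+3k$. Theorem 5 now yields
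$$\mathrm{OPT}\le R'+(16qB-1)\Pi+6k\le16qB\,R'+6k.$$
Prices never exceed $GT$, so $O(\log(2+GT))$ bands are used and $M=O(k\log(2+GT))$. This proves part (b). ∎

## E Ladder Lemma

Each hard instance climbs through a sequence of DR-submodular functions. Value is first added in a region the player cannot find. A small correction then reveals that region and restores the curvature needed to hide the next addition.

Fix $\delta\in(0,1)$ and $\tau>0$. Let $[n]=A_0\supseteq A_1\supseteq\cdots$, where each set retains each element of the previous one independently with probability $\delta$.

A *ladder* is a sequence $0=H_0,H_1,\dots,H_J$ of nonnegative, monotone, DR-submodular $C^2$ functions that depend on these sets. Step $j$ has a *visible part* $U_j$, determined by the sets drawn before that step. It also has a deterministic *cost* $\gamma_j\ge0$, with $U_j\le\gamma_j$ on $\mathcal K_{n,k}$. Each step is of one of two kinds.

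- In an *open* step, $H_j-H_{j-1}=U_j$.
- A *hidden* step draws the next set $A'$ inside the current set $A$. It satisfies $H_j-H_{j-1}=U_j$ wherever $x(A')\le\delta x(A)+\tau k$.

**Lemma 7.** *Suppose a ladder has total cost at most $\gamma$, where $\gamma\ge1$, and that $\mathbb E\max_{\mathcal K_{n,k}}H_J\ge V$. Let $Z$ bound the absolute values, gradient norms and Hessian norms of its increments. Suppose $J$, $Z$ and $1/\tau$ are $\kappa^{O(1)}$. Then the conclusion of Theorem 3 holds for every $\alpha\ge2\gamma/V$, with rewards that are nonnegative multiples of the increments.*

*Proof.* Use the reward $(H_j-H_{j-1})/Z$ throughout the $j$-th block of $\lfloor T/J\rfloor$ rounds, and zero in any remaining rounds. Every running sum is a nonnegative combination of two consecutive ladder functions, so it has the required properties.

Consider a hidden block, and condition on the earlier sets and the player's coins. Simulate the block with $U_j$ in place of $H_j-H_{j-1}$. The points queried or played in the simulation number at most $2e^{\sqrt k}$ and do not depend on $A'$. For each of them, Hoeffding's inequality gives
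$$\Pr[x(A')\ge\delta x(A)+\tau k]\le e^{-2\tau^2k/\kappa}\le e^{-2\sqrt k}$$
once $C$ is large. If none of these events occurs, the two oracles agree in value and gradient at all these points. The true run then equals the simulation.

The expected total reward is therefore at most $\lfloor T/J\rfloor\gamma/Z+2Te^{-\sqrt k}$, while $\mathbb E\,\mathrm{OPT}\ge\lfloor T/J\rfloor V/Z$. The average $\alpha$-regret is at least
$$\frac T{2JZ}-2Te^{-\sqrt k}\ge\frac Tk,$$
and some realization of the sets attains this. ∎

In all three ladders below, the last set contains each element with probability at least $2/\kappa$. With probability at least $1/2$ it has at least $k$ elements, and we take the indicator of $k$ of them as the comparator. The bound $Z=\kappa^{O(1)}$ follows from the chain rule: all affine forms involved have values and gradient norms at most $\kappa^{O(1)}$, and all denominators and radicands are at least $\kappa^{-O(1)}$.

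The ladders share one building block. Let $\psi''$ be the tent function of height $8$ on $[1/2,3/4]$, and let $\psi=0$ on $(-\infty,1/2]$. Then $\psi$ is convex, $0\le\psi'\le1$, and $\psi(r)\ge r-5/8$, with equality for $r\ge3/4$. For $u>0$ and $v\ge0$, put $\Psi(u,v)=u\,\psi(v/u)$. Then
$$\Psi=0\ \text{ if }v\le u/2,\qquad 0\le\Psi_v\le1,\qquad-\tfrac58\le\Psi_u\le0 .\tag{5}$$
If $u$ and $v$ are affine in $x$, and $r=v/u$, then
$$\partial_{il}\Psi=\frac{\psi''(r)}u\,(\partial_iv-r\,\partial_iu)(\partial_lv-r\,\partial_lu).\tag{6}$$

## F Proof of Theorem 3: Nonnegative Case

Take $\delta=1/2$. The ladder is divided into phases. Between phases the current function is $\sqrt z$, where
$$z(x)=z(0)+\frac1k\sum_iw_ix_i .$$
Here $z(0)$ and all $w_i$ lie in $[1,W]$, and $w_i=W$ on the current set. In particular $z\le2W$ on $\mathcal K_{n,k}$. The ladder begins with an open step to $\sqrt{1+|x|/k}$, of cost $\sqrt2$, with $W=1$.

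**One phase.** Let $d=\lceil W^{1/4}\rceil$ and $\beta=1/(400d)$. Relabel the current set as $A_0$ and the next $d$ sets as $A_1,\dots,A_d$. Define
$$y_j=\frac Wk\,x(A_j),\qquad u_j=y_j+\frac zd,$$
so that $z/d\le u_d\le\dots\le u_0\le2z$. Starting from $N_0=z$, put
$$\check N_j=N_{j-1}+\beta\,\Psi(u_{j-1},y_j),\qquad N_j=N_{j-1}+\beta\,\Psi(u_{j-1},u_j),\qquad z'=z+\frac{3\beta}8\sum_{j=1}^du_j .$$
The phase visits the square roots of $N_0,\check N_1,N_1,\dots,\check N_d,N_d,z'$, in this order.

**These functions are monotone and DR-submodular.** This is clear for $\sqrt{z'}$. Let $N$ be any $N_j$ or $\check N_j$, and write $\omega_i=w_i/k$. The $i$-th partial derivative of every $y_j$ and $u_j$ lies in $[0,2\omega_i]$. There are at most $d$ terms $\Psi$ in $N$, each with values in $[0,2z]$. Together with (5), this gives
$$N\le1.005\,z,\qquad\partial_iN\ge0.995\,\omega_i .$$

For $r\le1$ we have $\psi''(r)\le32(1-r)$. The curvature terms therefore telescope:
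$$\sum_j\frac{\psi''(u_j/u_{j-1})}{u_{j-1}}\le32\sum_j\Big(\frac1{u_j}-\frac1{u_{j-1}}\Big)\le\frac{32d}z .$$
The last term of $\check N_j$ adds at most $8d/z$ to this sum. By (6),
$$\partial_{il}N\le\beta\cdot\frac{40d}z\cdot4\omega_i\omega_l=\frac{0.4\,\omega_i\omega_l}z .$$
Thus $2N\partial_{il}N\le0.804\,\omega_i\omega_l\le\partial_iN\,\partial_lN$. This is the condition $\partial_{il}\sqrt N\le0$.

**The steps are nonnegative and cheap.** The step from $N_{j-1}$ to $\check N_j$ is nonnegative. By (5) it is hidden, with visible part $0$, for any $\tau\le z(0)/(2dW)$.

The step from $\check N_j$ to $N_j$ is open, and (5) gives $0\le N_j-\check N_j\le\beta z/d$.

The last step is also open. Since $\psi(1)=3/8$, convexity and $\psi'\le1$ give $0\le\frac38r-\psi(r)\le1-r$ on $[0,1]$. Hence
$$0\le z'-N_d\le\beta\sum_j(u_{j-1}-u_j)\le\beta z .$$

For $N'\ge N\ge z$ we have $\sqrt{N'}-\sqrt N\le(N'-N)/(2\sqrt z)$. The whole phase therefore costs at most $\beta\sqrt{2W}\le W^{1/4}$.

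**All phases.** The form $z'$ has the required shape, with current set $A_d$ and
$$W'=W\Big(1+\tfrac38\beta(d+1)\Big).$$
The ratio $W'/W$ lies in $[1+3/3200,\,2]$. Run as many complete phases as possible while drawing at most $\log_2(\kappa/2)$ sets in total, and let $W_*$ be the final weight.

The weights grow geometrically, and a phase draws $\lceil W^{1/4}\rceil$ sets. Hence $W_*^{1/4}=\Theta(\log\kappa)$, and the total cost is $O(W_*^{1/4})$. The comparator has value at least $\sqrt{W_*}$, so we can take $V=\sqrt{W_*}/2$. Lemma 7 applies with $2\gamma/V=O(1/\log\kappa)$. ∎

## G Proof of Theorem 3: Monotone Case

Take $\delta=10(\ln\ln\kappa)^3/\ln\kappa$ and $\ell=\ln(1/\delta)$. For large $\kappa$ we have $\delta\le1/16$ and $\ell\le\ln\ln\kappa$. Define a concave increasing function $\phi$ on $[0,\infty)$ by
$$\phi(0)=0,\qquad\phi'(y)=\frac1\ell\ln\frac{1/\delta+y}{1+y}.$$
Then $\phi'\le1$ and $\phi(1)\ge1/2$. Moreover,
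$$\phi''(y)\le-\frac1{2\ell(1+y)}\qquad\text{whenever }1+y\le\frac1{2\delta}.\tag{7}$$

Let $\chi(0)=0$ and $\chi'=\zeta\phi'$, where $\zeta$ is smooth, nonincreasing, equal to $1$ on $[0,1]$, and equal to $0$ on $[2,\infty)$. Thus $\chi$ is concave and nondecreasing, agrees with $\phi$ on $[0,1]$, and is constant beyond $2$.

Put
$$y_j=\frac{x(A_j)}k,\qquad u=4\delta(1+y_0),\qquad s_j=u+\Psi(u,y_j).$$
Then $s_j\ge\max\{u,y_j\}$. By (5), the partial derivatives of $s_j$ in $u$ and in $y_j$ lie in $[0,1]$.

Let $W_j=(1+\frac\delta{4\ell})^j$, $a_0=1$ and $a_j=W_j-W_{j-1}$. Define
$$Q_j=\sum_{i=0}^ja_i\phi(y_i)+(W_j-1)\chi(u),\qquad\check Q_j=Q_{j-1}+a_j\chi(s_j).$$
The ladder is $0,Q_0,\check Q_1,Q_1,\dots,Q_{j_*}$, where $j_*$ is the first index with $W_{j_*}\ge1/\delta$. We have $j_*\le9\ell^2/\delta$, so $\delta^{j_*}\ge\kappa^{-0.9}\ge2/\kappa$.

**The increments are nonnegative and monotone.** This is clear for $Q_0$ and for $a_j\chi(s_j)$. The remaining increments are
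$$Q_j-\check Q_j=a_j\big[\phi(y_j)+\chi(u)-\chi(s_j)\big].$$
The bracket vanishes at $y_j=0$. Its derivative in $y_j$ is at least $\phi'(y_j)-\chi'(s_j)\ge0$. Its derivative in $u$ is at least $\chi'(u)-\chi'(s_j)\ge0$.

**The functions are DR-submodular.** Each $Q_j$ is a sum of concave functions of affine forms with nonnegative coefficients, so only $\check Q_j$ needs checking. Where $u\ge2$, the Hessian of $\chi(s_j)$ vanishes. Where $u<2$, inequality (7) applies to every $y_i$, since $y_i\le y_0$. There, (6), (7) and $\chi''\le0$ give the following upper bounds on Hessian entries, each multiplied by $k^2(1+y_0)$.

| Entry $(i,l)$ | $Q_{j-1}$ | $a_j\chi(s_j)$ |
|---|---|---|
| both in $A_j$ | $-W_{j-1}/(2\ell)$ | $2a_j/\delta$ |
| exactly one in $A_j$ | $0$ | $0$ |
| neither in $A_j$ | $-1/(2\ell)$ | $32\delta a_j$ |

We have $a_j=\delta W_{j-1}/(4\ell)$, $W_{j-1}\le1/\delta$ and $\delta\le1/16$. Each row therefore has a nonpositive sum.

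**The steps are cheap.** On $\mathcal K_{n,k}$ we have $y_j\le1$ and $\chi(u)\le8\delta$. The first step costs $1$.

The step to $\check Q_j$ is hidden with $\tau=\delta$, since $y_j\le\delta y_{j-1}+\delta$ implies $y_j\le u/2$. Its visible part is $a_j\chi(u)$, so it costs $8\delta a_j$.

The open step to $Q_j$ also costs $8\delta a_j$, because $\chi(s_j)\ge\chi(y_j)=\phi(y_j)$ on $\mathcal K_{n,k}$.

The total cost is at most $1+16\delta W_{j_*}\le33$. The comparator has value at least $W_{j_*}\phi(1)\ge1/(2\delta)$. Lemma 7 applies with $2\gamma/V=O(\delta)$. ∎

## H Proof of Theorem 3: Signed Case

Use the notation of Appendix F, with $d=8$ fixed. From $\sqrt z$, take only the first hidden step, to $\sqrt{\check N_1}$. Its analysis required only that $z$ have positive coefficients, with $w_i=W$ on the current set.

Since $\psi(r)\ge r-5/8$,
$$\check N_1\ge z'':=z+\beta\big(y_1-\tfrac58u_0\big).$$
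Negative rewards are now allowed, so we may step down to $\sqrt{z''}$. This is an open step of cost $0$.

The form $z''$ has weight $W(1+19\beta/64)$ on $A_1$. Each of its coefficients, including the constant term, is at least $1-\beta$ times the corresponding coefficient of $z$. So the two steps can be repeated.

Start from $z=1+|x|/k$ and repeat $\lfloor\log_2(\kappa/2)\rfloor$ times. All coefficients stay between $\kappa^{-O(1)}$ and $\kappa^{O(1)}$. The total cost is $\sqrt2$, while the comparator has value $\kappa^{\Omega(1)}$. Lemma 7 completes the proof. ∎
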